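\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nonanticipative approximation of deterministic mean field type control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a deterministic mean field type control system and a mean field Markov chain can follow each other in real time when one knows only that their bundles of motions are close. The deterministic dynamics is assumed to be bounded and Lipschitz continuous in time, state and measure. If the Hausdorff distance between the bundles, based on the metric $W_2$, is at most $\eps$, then the system can follow every motion of the chain with an error $O(\eps^{2/3})$, observing only the distribution of agents. The strategy uses optimal plans for a cost with a self-consistent correction. If the Hausdorff estimate holds for all initial times and distributions, then the chain can follow the system with an error $O(\eps^{1/2})$. Planar examples show that both exponents are sharp. We also find the sharp exponent for following a motion of the system that is observed with an error $\eps$ in $W_p$, $1\le p<\infty$. It equals $\min\{p/(p+1),2/3\}$.

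\medskip\noindent\textbf{MSC:} 93A16, 93B11, 93C41, 49Q22, 49N70.
\end{abstract}

\section{Introduction}

A mean field type control system models a large population of identical cooperating agents. Its state is the distribution of the agents, and its motions are flows of probabilities. We deal with the first-order case, where each agent obeys an ordinary differential equation. The bundles of motions of such systems were studied, in particular, in \cite{BF,JMQ}.

Averboukh \cite{Av} approximated a first-order system by a controlled mean field Markov chain (see also \cite{AvLattice}). He gave two model predictive constructions, by which the system follows the chain and the chain follows the system, and deduced from them an estimate of the Hausdorff distance between the bundles. These constructions need two things: the follower borrows the controls of the leader, and the rates of the chain are locally consistent with the vector field. The shadow flows of Munoz \cite{Munoz} also borrow the controls of the particles that they follow.

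This paper is devoted to the converse question. \emph{Suppose that we know only the Hausdorff estimate. Can each of the two systems still follow the other in real time, and how accurately?} The Hausdorff estimate provides a close motion only after the whole motion of the leader has been revealed. This is enough for optimal control, but not for using one system as a guide for the other. For general transition systems, the same distinction separates the language metric from the simulation metric \cite{GP}.

The question leads to tracking with inexact measurements. The classical tool here is the extremal shift rule \cite{KS,OK}, whose usual estimate turns a measurement error $\eps$ into a tracking error of order $\eps^{1/2}$. The rule was transferred to the Wasserstein space in \cite{AvKS}. The closest result known to us is due to Rote \cite{Rote}; see \cite{Klein} for relative errors. He considered one pursuer and one evader with the dynamics $\dot x=u$ and the same speed bound. After rescaling, his result says that the tracking error is of order $\eps^{2/3}$ for the Euclidean norm and of order $\eps$ for polyhedral norms. A population brings a new difficulty, since the observed agents carry no labels. The follower has to guess a plan between consecutive observations, and a wrong guess can cost an amount of order $\eps$ at each step. Adding these losses over $n$ steps gives $n\eps+1/n$, which is again of order $\eps^{1/2}$ at best.

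We assume that the dynamics is bounded and Lipschitz continuous in time, state and measure. The main result (Theorem~\ref{th:snap}) is a strategy for which the errors of successive observations add up in squares. The strategy sees neither controls nor trajectories, and the constant in its estimate does not depend on the dimension. Hence the system follows the chain with an error $O(\eps^{2/3})$. In the opposite direction the error is $O(\eps^{1/2})$, provided that the Hausdorff estimate holds for all initial times and distributions. Neither exponent can be improved in the plane, even if the follower is told the controls applied so far. Thus the two directions, which have the same rate in \cite{Av}, become different once local consistency is dropped.

For observations with an error measured in $W_p$, $1\le p<\infty$, we obtain the sharp exponent $\min\{p/(p+1),2/3\}$. For $p\le2$ it is attained already by the system $\dot x=u\in[-1,1]$. So Rote's linear estimate for polyhedral constraints has no analogue for populations.

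The idea of the proof is to split the accumulated error into a forward martingale, a backward martingale and a remainder. Decompositions into forward and backward martingales go back to \cite{LZ} and were used for Markov chains in \cite{NPSS}. We control the remainder by choosing each plan through a fixed point, in the spirit of defensive forecasting \cite{VTS}. One of the lower bounds adapts the turning escape strategy from single-agent pursuit \cite{Rote}.

Sections~\ref{s:not}--\ref{s:chain} contain the notation and describe the two systems. The strategy for the deterministic system is constructed in Section~\ref{s:snap} and extended to the metrics $W_p$ in Section~\ref{s:Wp}. The strategy for the chain is given in Section~\ref{s:follow}. In Section~\ref{s:dist} we collect the estimates for the bundles and prove their sharpness.

\section{General notation}\label{s:not}

\begin{itemize}
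\item $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and the inner product. For a random vector $Z$, we put $\|Z\|_p\triangleq(\E|Z|^p)^{1/p}$.
\item $\cP(A)$ is the set of Borel probabilities on $A$. For $A\subset\rd$, those with a finite $p$-th moment form the set $\cP^p(A)$, which carries the Wasserstein metric $W_p$. The set of plans between $m$ and $m'$ is denoted by $\Pi(m,m')$.
\item A flow is a function from a time interval to $\cP^p(\rd)$. For two flows on the same interval, $\dd_p(m,\nu)\triangleq\sup_tW_p(m(t),\nu(t))$. The Hausdorff distance generated by $\dd_2$ is denoted by $\mathbb H$.
\item Let $\Upsilon_1,\Upsilon_2$ be sets of flows on $[0,T]$. A map $\Phi:\Upsilon_1\to\Upsilon_2$ is \emph{nonanticipative} if, for every $t$, flows that coincide on $[0,t]$ have images that coincide on $[0,t]$. We put
\[
\DD_p(\Upsilon_1,\Upsilon_2)\triangleq\inf_{\Phi}\ \sup_{\nu\in\Upsilon_1}\dd_p(\nu,\Phi[\nu]),
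\]
where $\Phi$ runs over nonanticipative maps. The first argument is the leader and the second is the follower. The infimum over all maps would give the one-sided Hausdorff distance.
\item For a natural number $n$, we write $\tau\triangleq T/n$ and $s_k\triangleq k\tau$.
\end{itemize}

\section{First-order mean field type control system}\label{s:sys}

The dynamics of an agent is
\[
\dot x(t)=f(t,x(t),m(t),u(t)),\qquad t\in[0,T],\quad x(t)\in\rd,\quad u(t)\in U,
\]
where $m(t)\in\cP^p(\rd)$ is the distribution of all agents. Here $p\in[1,\infty)$, and $p=2$ unless stated otherwise. We assume the following.
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space and $f$ is continuous.
\item $|f|\le R$.
\item $|f(t,x,m,u)-f(t',x',m',u)|\le L\big(|t-t'|+|x-x'|+W_p(m,m')\big)$.
\end{enumerate}
Unlike \cite{Av}, we require Lipschitz continuity in time; see Remark~\ref{r:time}. In the upper bounds, $C$ denotes constants that depend only on $R$, $L$, $T$ and $p$.

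For $\xi\in\cP(U)$, we write $f(t,x,m,\xi)\triangleq\int_Uf(t,x,m,u)\xi(du)$. A relaxed control is a measurable function $t\mapsto\xi_t\in\cP(U)$. Relaxed controls on a given interval form a compact metric space in the usual narrow topology.

\begin{definition}
A flow $m(\cdot)$ on $[s,r]$ is a \emph{motion of the system} if there are a random initial state $Y(s)$ and a random relaxed control $\xi$ such that
\[
\dot Y(t)=f(t,Y(t),m(t),\xi_t),\qquad m(t)=\operatorname{Law}(Y(t)).
\]
The bundle of motions on $[s,T]$ with $m(s)=m_*$ is denoted by $\cX(s,m_*)$.
\end{definition}

The law of $(Y(s),\xi)$ is the distribution of controls of \cite{Av}. By the standard contraction argument, it determines a unique motion. Every motion is $R$-Lipschitz in $W_p$, and every motion on $[s,r]$ can be continued to $[s,T]$.

\begin{lemma}\label{l:delay}
Let $m(\cdot)$ be a motion on $[s_{k-1},s_k]$, $1\le k<n$, and let $m_*\in\cP^2(\rd)$. There is a motion $\tilde m(\cdot)$ on $[s_k,s_{k+1}]$ such that $\tilde m(s_k)=m_*$ and
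\[
W_2(\tilde m(t),m(t-\tau))\le e^{2L\tau}\big(W_2(m_*,m(s_{k-1}))+L\tau^2\big).
\]
\end{lemma}
\begin{proof}
Let $(Y,\xi)$ generate $m(\cdot)$. Take $\tilde Y(s_k)$ with law $m_*$, optimally coupled with $Y(s_{k-1})$, and use the control $\xi_{t-\tau}$. By (C3), the function $e(t)\triangleq\|\tilde Y(t)-Y(t-\tau)\|_2$ satisfies $e(t)\le e(s_k)+L\int_{s_k}^t(\tau+2e(r))dr$. Gronwall's inequality gives the claim.
\end{proof}

\section{Mean field Markov chains}\label{s:chain}

Let $\cS\subset\rd$ be at most countable. Let $Q(t,\mu,u)$, $\mu\in\cP^2(\cS)$, be a Kolmogorov matrix on $\cS$ with continuous, uniformly bounded entries. We extend it to $\xi\in\cP(U)$ by integration. A feedback is a family $(\zeta^x)_{x\in\cS}$ of relaxed controls.

A continuous flow $\mu(\cdot)$ in $\cP^2(\cS)$ is a \emph{motion of the chain} if, for some feedback,
\begin{equation}\label{e:kolm}
\frac{d}{dt}\mu_y(t)=\sum_{x\in\cS}\mu_x(t)Q_{x,y}(t,\mu(t),\zeta^x_t),\qquad y\in\cS.
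\end{equation}
The bundle of such motions on $[s,T]$ with $\mu(s)=\mu_*$ is denoted by $\cX_Q(s,\mu_*)$. Motions on adjacent intervals can be concatenated if they agree at the common endpoint.

\begin{definition}
The chain is an \emph{$\eps$-approximation} of the system if $\cS$ is an $\eps$-net of $\rd$ and
\[
\mathbb H\big(\cX(s,\mu_*),\cX_Q(s,\mu_*)\big)\le\eps\qquad\text{for all }s\in[0,T),\ \mu_*\in\cP^2(\cS).
\]
\end{definition}

This is the type of estimate obtained in \cite{Av}. We take it as a hypothesis and assume no other relation between $Q$ and $f$.

In our examples, $Q$ does not depend on $\mu$ and the jumps have bounded length. Then each feedback and initial distribution give exactly one motion, which is the flow of laws of a Markov jump process. We will also use the following fact.

\begin{lemma}\label{l:mix}
Let $Q$ be independent of $\mu$ and have jumps of bounded length. Let $X(s)\in\cS$ be square integrable, and let $\xi$ be a random relaxed control. If, given $(X(s),\xi)$, the process $X$ jumps with the rates $Q(t,\xi_t)$, then $\operatorname{Law}(X(\cdot))$ is a motion of the chain.
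\end{lemma}
\begin{proof}
The rates are affine in $\xi_t$. Therefore \eqref{e:kolm} holds with $\zeta^x_t\triangleq\E[\xi_t\mid X(t)=x]$, defined arbitrarily when the condition has probability zero.
\end{proof}

\section{Model predictive control of the first-order system from snapshots}\label{s:snap}

The system starts from $m_0$. At each time $s_k$, $k=0,\dots,n-1$, it receives a \emph{snapshot} $\nu_k$, which is a probability with a finite support $\cS_k\subset\rd$. Put
\[
V_k(x)\triangleq\{\tau f(s_k,x,\nu_k,\xi):\xi\in\cP(U)\}.
\]
This set is convex and compact.

Each agent will carry a random label $X_k\in\cS_k$, while the controller keeps a correction $H_k:\cS_k\to\rd$. Given $H_k$ and a function $H:\cS_{k+1}\to\rd$, put, for $x\in\cS_k$ and $y\in\cS_{k+1}$,
\[
z(x,y)\triangleq y-x+\tfrac12\big(H_k(x)+H(y)\big).
\]
Let $v(x,y)$ be the point of $V_k(x)$ nearest to $z(x,y)$, and let $w\triangleq z-v$. We call a pair $(\pi,H)$ \emph{self-consistent} if $\pi$ minimizes $\int|w|^2d\pi$ over $\Pi(\nu_k,\nu_{k+1})$ and
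\begin{equation}\label{e:self}
3H(y)=\E_\pi\big[H_k(x)+\bar w(x)+w(x,y)\,\big|\,y\big],\qquad \bar w(x)\triangleq\E_\pi[w(x,y)\mid x].
\end{equation}
Such a pair exists by Lemma~\ref{l:fix} below. The strategy is defined stepwise.
\begin{enumerate}[label=(D\arabic*)]
\item Put $H_0\triangleq0$. An agent with the initial state $Y(0)$ draws a label $X_0$ according to an optimal plan between $m_0$ and $\nu_0$. On $[0,s_1)$, all agents use a fixed control.
\item At the time $s_{k+1}$, $0\le k\le n-2$, choose a self-consistent pair $(\pi_k,H_{k+1})$, and let $v_k,w_k$ be the corresponding functions. An agent with the label $X_k$ draws $X_{k+1}$ from $\pi_k(\cdot\mid X_k)$, using new independent randomness. On $[s_{k+1},s_{k+2})$, it applies a constant control $\xi\in\cP(U)$ such that $\tau f(s_k,X_k,\nu_k,\xi)=v_k(X_k,X_{k+1})$.
\end{enumerate}
Here and below, all choices are made by fixed rules from the data received so far. Thus the resulting motion on $[0,s_{k+1}]$ depends only on $m_0,\nu_0,\dots,\nu_k$. The labels form a Markov chain with $\operatorname{Law}(X_k)=\nu_k$.

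\begin{theorem}\label{th:snap}
Assume \textup{(C1)--(C3)} with $p=2$. Let $m(\cdot)$ be produced by \textup{(D1), (D2)} from arbitrary snapshots. Then, for every motion $m^*(\cdot)$ of the system on $[0,T]$,
\[
\dd_2(m,m^*)\le C\Bigg(W_2(m_0,m^*(0))+\tau+\bigg(\sum_{k=0}^{n-1}W_2^2(\nu_k,m^*(s_k))\bigg)^{1/2}\Bigg).
\]
\end{theorem}

\begin{lemma}\label{l:fix}
For every $H_k$, there is a self-consistent pair.
\end{lemma}
\begin{proof}
Put $A\triangleq\max|y-x|+R\tau+\max|H_k|$, where $x\in\cS_k$ and $y\in\cS_{k+1}$. If $\max|H|\le2A$, then $|w|\le2A$, so the right-hand side of \eqref{e:self} is at most $5A$ in norm.

Consider the finite-dimensional convex compact set $\Pi(\nu_k,\nu_{k+1})\times\{H:\max|H|\le2A\}$. Assign to $(\pi,H)$ all pairs $(\tilde\pi,\tilde H)$ such that $\tilde\pi$ is an optimal plan for the cost $|w|^2$ and $3\tilde H$ equals the right-hand side of \eqref{e:self}. The function $w$ is continuous in $H$. The conditional expectations are linear in $\pi$, because the marginals are fixed. Hence this map takes the compact set to itself, has nonempty convex values and has a closed graph. Kakutani's theorem gives a fixed point.
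\end{proof}

The next two lemmas hold for every $p\in[1,\infty)$. In them, $m^*(\cdot)$ is a motion on $[0,T]$ and $\delta_k\triangleq W_p(\nu_k,m^*(s_k))$. A \emph{transition at step $k$} is a random tuple $(X,X',v,b,b')$ with $p$-integrable components such that
\[
\operatorname{Law}(X)=\nu_k,\quad\operatorname{Law}(X')=\nu_{k+1},\quad v\in V_k(X),\quad X'-X-v=b-b'.
\]
One may think of $b$ and $b'$ as possible observation errors at the two ends of the step.

\begin{lemma}\label{l:true}
There are random vectors $X_k^*,v_k^*,N_k,\rho_k$ on a common probability space such that, for $0\le k\le n-2$, the tuple $(X_k^*,X_{k+1}^*,v_k^*,N_k+\rho_k,N_{k+1})$ is a transition at step $k$. Moreover,
\[
\|N_k\|_p=\delta_k,\qquad\|\rho_k\|_p\le L\tau\big((1+2R)\tau+2\delta_k\big).
\]
\end{lemma}
\begin{proof}
Let $(Y^*,\xi^*)$ generate $m^*(\cdot)$. After enlarging the probability space, choose for each $k$ a vector $X_k^*$ with law $\nu_k$, optimally coupled with $Y^*(s_k)$. Put $N_k\triangleq Y^*(s_k)-X_k^*$ and
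\[
v_k^*\triangleq\int_{s_k}^{s_{k+1}}f(s_k,X_k^*,\nu_k,\xi_t^*)dt,\qquad\rho_k\triangleq Y^*(s_{k+1})-Y^*(s_k)-v_k^*.
\]
These vectors form a transition. For $t\in[s_k,s_{k+1}]$, we have $W_p(m^*(t),\nu_k)\le\|Y^*(t)-X_k^*\|_p\le\delta_k+R\tau$. Together with (C3), this bounds $\rho_k$.
\end{proof}

\begin{lemma}\label{l:agent}
Let the agents move as in \textup{(D1), (D2)}, but with arbitrary plans $\pi_k\in\Pi(\nu_k,\nu_{k+1})$ and arbitrary $v_k=v_k(X_k,X_{k+1})\in V_k(X_k)$. Put
\[
\Lambda\triangleq\max_{k<n}\Big\|X_k-X_0-\sum_{j<k}v_j\Big\|_p.
\]
Then $\dd_p(m,m^*)\le C\big(W_p(m_0,m^*(0))+\tau+\max_k\delta_k+\Lambda\big)$.
\end{lemma}
\begin{proof}
Let $Y$ be the trajectory of an agent, and put $e_k\triangleq\|Y(s_{k+1})-X_k\|_p$. Then $e_0\le R\tau+W_p(m_0,m^*(0))+\delta_0$. For $t\in[s_{j+1},s_{j+2}]$,
\[
W_p(m(t),\nu_j)\le\|Y(t)-X_j\|_p\le e_j+R\tau,\qquad|t-s_j|\le2\tau.
\]
By (C3), $\|Y(s_{j+2})-Y(s_{j+1})-v_j\|_p\le2L\tau(\tau+R\tau+e_j)$. Summation gives
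\[
e_k\le e_0+\Lambda+2LT(1+R)\tau+2L\tau\sum_{j<k}e_j.
\]
Now apply the discrete Gronwall inequality, and note that $W_p(m(t),m^*(t))\le e_k+\delta_k+2R\tau$ on $[s_k,s_{k+1}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:snap}]
Write $\|\cdot\|$ for $\|\cdot\|_2$. We have to estimate $\Lambda$.

\emph{Step 1. Minimality.} For a transition at step $k$, put
\[
J_k(X,X',v,b,b')\triangleq2\E\big[\langle H_k(X),b\rangle-\langle H_{k+1}(X'),b'\rangle+|b|^2+|b'|^2\big].
\]
Completing the squares, we get
\[
J_k=2\|b+\tfrac12H_k(X)\|^2+2\|b'-\tfrac12H_{k+1}(X')\|^2-\kappa_k,
\]
where $\kappa_k$ is the same for all transitions. The difference of the two vectors under the norms is $z(X,X')-v$, and its length is at least $|w_k(X,X')|$. Since $2|a|^2+2|a'|^2\ge|a-a'|^2$, the optimality of $\pi_k$ yields $J_k\ge\int|w_k|^2d\pi_k-\kappa_k$.

Now evaluate $v_k$ and $w_k$ at $(X_k,X_{k+1})$, and define
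\[
\beta_k\triangleq\tfrac12\big(w_k-H_k(X_k)\big),\qquad\beta_k'\triangleq\tfrac12\big(H_{k+1}(X_{k+1})-w_k\big).
\]
The tuple $(X_k,X_{k+1},v_k,\beta_k,\beta_k')$ is a transition, and it attains the lower bound just obtained. So it minimizes $J_k$. Denote the minimum by $\hat J_k$.

\emph{Step 2. Decomposition.} Put
\begin{equation}\label{e:D}
c_k\triangleq\E[\beta_k\mid X_k],\quad c_k'\triangleq\E[\beta_k'\mid X_{k+1}],\quad D_0\triangleq0,\quad D_{k+1}\triangleq D_k+c_k-c_k'.
\end{equation}
Then
\begin{equation}\label{e:dec}
X_k-X_0-\sum_{j<k}v_j=\sum_{j<k}(\beta_j-c_j)-\sum_{j<k}(\beta_j'-c_j')+D_k.
\end{equation}
By the Markov property, $\beta_j-c_j$ has zero mean given $X_0,\dots,X_j$, and $\beta_j'-c_j'$ has zero mean given $X_{j+1},\dots,X_{n-1}$. Thus the first sum consists of forward martingale differences, and the second consists of backward martingale differences. In particular, the terms of each sum are orthogonal.

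\emph{Step 3. The remainder.} Substituting the definitions of $\beta_k$ and $\beta_k'$, one sees that \eqref{e:self} is equivalent to
\[
H_{k+1}(X_{k+1})+c_k'=\E[H_k(X_k)+c_k\mid X_{k+1}].
\]
The vector $D_k$ is a function of $X_0,\dots,X_k$, so $\E[D_k\mid X_k,X_{k+1}]=\E[D_k\mid X_k]$. By induction, we obtain
\begin{equation}\label{e:HD}
\E[D_k\mid X_k]=H_k(X_k).
\end{equation}
Take the squared norms in $D_{k+1}+c_k'=D_k+c_k$ and use \eqref{e:HD}:
\[
\|D_{k+1}\|^2+2\E\langle H_{k+1}(X_{k+1}),\beta_k'\rangle+\|c_k'\|^2=\|D_k\|^2+2\E\langle H_k(X_k),\beta_k\rangle+\|c_k\|^2.
\]
As $\|c_k\|\le\|\beta_k\|$, this implies
\begin{equation}\label{e:energy}
\|D_{k+1}\|^2-\|D_k\|^2+\|\beta_k\|^2+\|\beta_k'\|^2\le\hat J_k.
\end{equation}

\emph{Step 4. Comparison with $m^*$.} Put $M\triangleq\max_k\|D_k\|$ and $B_k\triangleq\E\langle H_k(X_k^*),N_k\rangle$, with $X_k^*$ and $N_k$ from Lemma~\ref{l:true}. Since $X_k^*$ and $X_k$ have the same law, \eqref{e:HD} gives $\|H_k(X_k^*)\|\le M$. Hence $|B_k|\le M\delta_k$. Also $B_0=0$. Using the transition of Lemma~\ref{l:true} as a competitor, we find
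\[
\hat J_k\le2(B_k-B_{k+1})+2M\|\rho_k\|+4\delta_k^2+4\|\rho_k\|^2+2\delta_{k+1}^2.
\]
Let $\Delta\triangleq(\sum_k\delta_k^2)^{1/2}$ and $\Theta\triangleq\Delta+\sum_k\|\rho_k\|$. By Lemma~\ref{l:true}, $\Theta\le C(\Delta+\tau)$. When we sum \eqref{e:energy}, the terms $B_k$ telescope. So, for every $k$,
\[
\|D_k\|^2+\sum_{j<k}\big(\|\beta_j\|^2+\|\beta_j'\|^2\big)\le2M\Theta+6\Theta^2.
\]
Therefore $M\le4\Theta$, and the sum on the left is at most $14\Theta^2$. By Step~2, $\Lambda\le(4+\sqrt{28})\Theta$. Lemma~\ref{l:agent} completes the proof.
\end{proof}

\section{Following a flow observed in the metric $W_p$}\label{s:Wp}

Let $\cN_{p,\eps}(m_0)$ be the set of all flows $\nu(\cdot)$ on $[0,T]$ such that $\inf\{\dd_p(\nu,m):m\in\cX(0,m_0)\}\le\eps$. No regularity of $\nu(\cdot)$ is required. Put $q\triangleq\min\{p,2\}$.

\begin{theorem}\label{th:Wp}
Assume \textup{(C1)--(C3)} with some $p\in[1,\infty)$. For $m_0\in\cP^p(\rd)$ and $\eps\in(0,1]$,
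\[
\DD_p\big(\cN_{p,\eps}(m_0),\cX(0,m_0)\big)\le C\eps^{q/(q+1)}.
\]
\end{theorem}

For $1<p<\infty$, we will use the uniform smoothness of $L^p$ in the following form \cite{Xu}. For a random vector $D$, put $\Psi(D)\triangleq\|D\|_p^q$ and $\Psi'(D)\triangleq q\|D\|_p^{q-p}|D|^{p-2}D$, with $\Psi'(0)\triangleq0$. Then
\begin{equation}\label{e:smooth}
0\le\Psi(D+c)-\Psi(D)-\E\langle\Psi'(D),c\rangle\le K_p\|c\|_p^q.
\end{equation}
The constant $K_p$ depends only on $p$, since Euclidean spaces embed isometrically in $L^p$. Moreover, $\|\Psi'(D)\|_{p/(p-1)}=q\|D\|_p^{q-1}$.

\begin{proof}[Proof of Theorem~\ref{th:Wp}]
Put $n\triangleq\lceil\eps^{-q/(q+1)}\rceil$. Given $\nu\in\cN_{p,\eps}(m_0)$, let $\nu_k$ be a finitely supported probability within $\eps$ of $\nu(s_k)$. For the analysis only, choose $m^*\in\cX(0,m_0)$ with $\dd_p(\nu,m^*)\le2\eps$. Then $\delta_k\le3\eps$. It suffices to construct a strategy with
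\[
\dd_p(m,m^*)\le C(\tau+n^{1/q}\eps).
\]
For $p=2$, this is done by Theorem~\ref{th:snap}. For the other values of $p$, we change the choice of $\pi_k$ and $v_k$ in (D2). By Lemma~\ref{l:agent}, we only need to ensure that $\Lambda\le C(\tau+n^{1/q}\eps)$.

Since $\tau^2\le T^2\eps$, Lemma~\ref{l:true} gives a number $\eta=C\eps$ that bounds $\|N_k+\rho_k\|_p$ and $\|N_{k+1}\|_p$. Let $\Gamma_k$ be the set of transitions $(X,X',v,b,b')$ at step $k$ such that $v,b,b'$ are functions of $(X,X')$ and $\|b\|_p,\|b'\|_p\le\eta$. Conditioning the transition of Lemma~\ref{l:true} on $(X_k^*,X_{k+1}^*)$ gives an element $\gamma_k^*\in\Gamma_k$.

If $p=1$, take any element of $\Gamma_k$ at each step. Then $\Lambda\le2n\eta$, as required.

Let $p>1$. Describe an element of $\Gamma_k$ by the finite array $(\pi,\pi v,\pi b,\pi b')$, where $\pi$ is the law of $(X,X')$. The function $(\pi,a)\mapsto|a|^p/\pi^{p-1}$, extended to $\pi=0$ by lower semicontinuity, is convex. Hence $\Gamma_k$ is convex and compact in these coordinates.

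Suppose that the steps before $k$ have been constructed. An element $\gamma\in\Gamma_k$ extends the Markov chain of labels by one step and defines $v_k$, $\beta_k\triangleq b$ and $\beta_k'\triangleq b'$. It then defines $D_{k+1}$ by \eqref{e:D}, and we put
\[
H_{k+1}^\gamma(y)\triangleq\E[\Psi'(D_{k+1})\mid X_{k+1}=y].
\]
This function is continuous in $\gamma$. Indeed, $c_k$ and $c_k'$ are linear in $\gamma$, and so are the probabilities of the finitely many paths of labels. At the points where $\|D_{k+1}\|_p=0$, continuity follows from the formula for the norm of $\Psi'$.

By Kakutani's theorem, there is $\gamma\in\Gamma_k$ that minimizes over $\Gamma_k$ the linear functional
\[
\ell_k(X,X',v,b,b')\triangleq\E\langle H_k(X),b\rangle-\E\langle H_{k+1}^\gamma(X'),b'\rangle.
\]
We use this $\gamma$ at step $k$ and put $H_{k+1}\triangleq H_{k+1}^\gamma$. As before, $H_0=0$.

Apply both inequalities in \eqref{e:smooth} to the identity $D_{k+1}+c_k'=D_k+c_k$. This gives
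\[
\Psi(D_{k+1})-\Psi(D_k)\le\ell_k(\gamma)+K_p\eta^q\le\ell_k(\gamma_k^*)+K_p\eta^q.
\]
Let $M\triangleq\max_k\|D_k\|_p$ and $B_k\triangleq\E\langle H_k(X_k^*),N_k\rangle$. By H\"older's inequality,
\[
\ell_k(\gamma_k^*)\le B_k-B_{k+1}+qM^{q-1}\|\rho_k\|_p,\qquad|B_k|\le3qM^{q-1}\eps.
\]
Summation yields $M^q\le CM^{q-1}(\eps+\tau)+K_pn\eta^q$. Therefore $M\le C(\tau+n^{1/q}\eps)$.

It remains to bound the two martingale sums in \eqref{e:dec}. Apply \eqref{e:smooth} to their partial sums, in the forward and in the backward order respectively. The linear terms vanish, so the $q$-th power of the norm of each sum is at most $K_pn(2\eta)^q$. This gives the required estimate of $\Lambda$.
\end{proof}

\section{Model predictive control for Markov chains}\label{s:follow}

Now the system is the leader, and $p=2$. We assume that the chain is an $\eps$-approximation and that both start from $\mu_0\in\cP^2(\cS)$. Given $m\in\cX(0,\mu_0)$, we construct a motion $\mu(\cdot)$ as follows.
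\begin{enumerate}[label=(M\arabic*)]
\item Fix in advance a motion of the system starting from $\mu_0$, and a motion of the chain from $\mu_0$ within $2\eps$ of it. Use the latter on $[0,s_1]$.
\item At the time $s_k$, $k\ge1$, apply Lemma~\ref{l:delay} to the observed motion on $[s_{k-1},s_k]$, with $m_*=\mu(s_k)$. Continue the resulting motion $\tilde m$ to $[s_k,T]$. Choose an element of $\cX_Q(s_k,\mu(s_k))$ within $2\eps$ of $\tilde m$, and use it on $[s_k,s_{k+1}]$.
\end{enumerate}

\begin{theorem}\label{th:chain}
The map $m\mapsto\mu$ is nonanticipative, and $\dd_2(m,\mu)\le C(\tau+n\eps)$.
\end{theorem}
\begin{proof}
The motion $\mu$ on $[0,s_{k+1}]$ depends only on the restriction of $m$ to $[0,s_k]$. Put $e_k\triangleq W_2(\mu(s_k),m(s_{k-1}))$. On $[0,s_1]$ we have $W_2(\mu(t),m(t))\le2\eps+2R\tau$, and $e_1\le2\eps+R\tau$. For $k\ge1$ and $t\in[s_k,s_{k+1}]$,
\[
W_2(\mu(t),m(t-\tau))\le e^{2L\tau}(e_k+L\tau^2)+2\eps.
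\]
Taking $t=s_{k+1}$ and iterating, we get $e_k\le C(\tau+n\eps)$. Since $m(\cdot)$ is $R$-Lipschitz, the claim follows.
\end{proof}

\section{Nonanticipative distances between bundles}\label{s:dist}

\begin{theorem}\label{th:upper}
Assume \textup{(C1)--(C3)} with $p=2$, and let the chain be an $\eps$-approximation, $\eps\in(0,1]$. Then, for every $\mu_0\in\cP^2(\cS)$,
\[
\DD_2\big(\cX_Q(0,\mu_0),\cX(0,\mu_0)\big)\le C\eps^{2/3},\qquad\DD_2\big(\cX(0,\mu_0),\cX_Q(0,\mu_0)\big)\le C\eps^{1/2}.
\]
The first estimate uses the Hausdorff bound only for the initial time $0$ and the distribution $\mu_0$.
\end{theorem}
\begin{proof}
We have $\cX_Q(0,\mu_0)\subset\cN_{2,\eps}(\mu_0)$, so Theorem~\ref{th:Wp} gives the first estimate. For the second, take $n=\lceil\eps^{-1/2}\rceil$ in Theorem~\ref{th:chain}.
\end{proof}

The exponents in Theorems~\ref{th:Wp} and~\ref{th:upper} are sharp. Below, $\mathbf o$ is the Dirac measure at the origin and $\mathbf e_i$ are the coordinate vectors.

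\begin{theorem}\label{th:lower}
Let $T=1$. There is $c>0$ such that the following holds for every $\eps\in(0,1]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $d=2$, let $U$ be the closed unit disk, and let $f=u$. There is an $\eps$-approximation such that $\DD_2(\cX_Q(0,\mathbf o),\cX(0,\mathbf o))\ge c\eps^{2/3}$. Moreover, $\DD_p(\cN_{p,\eps}(\mathbf o),\cX(0,\mathbf o))\ge c\eps^{2/3}$ for every $p\in[1,\infty)$.
\item Let $d=2$, $U=[-1,1]^2$ and $f=u$. There is an $\eps$-approximation such that $\DD_2(\cX(0,\mathbf o),\cX_Q(0,\mathbf o))\ge c\eps^{1/2}$.
\item Let $d\in\{1,2\}$, $U=[-1,1]$, $f=u\mathbf e_1$ and $p\in[1,2]$. There is a finitely supported $m_0$, depending on $\eps$ and $p$, such that $\DD_p(\cN_{p,\eps}(m_0),\cX(0,m_0))\ge c\eps^{p/(p+1)}$. For $d=2$, its support lies in the unit square.
\end{enumerate}
The chains in \textup{(a)} and \textup{(b)} have rates independent of $\mu$. The bounds for these chains remain true if the follower also observes the controls that the leader has applied so far.
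\end{theorem}

In each case the leader makes a sequence of binary choices. The state of the follower at the moment of a choice is determined by the earlier choices, so the next choice can be made against it. This does not change if past controls are observed.

\begin{proof}[Proof of \textup{(a)}]
Let $j\ge4$ be the least integer with $3j^{-3}\le\eps$. Put $n\triangleq j^2$, so that $\tau=j^{-2}\ge\eps^{2/3}/16$.

\emph{An auxiliary system.} For $z\in\mathbb R^2$, put
\[
\psi(z)\triangleq|z|\cos(j\arg z),\qquad\chi_t(z)\triangleq|z|+j^{-2}\sin(\pi t/\tau)\psi(z).
\]
The function $\psi$ is $j$-Lipschitz. The restriction of $\chi_t$ to the unit circle, regarded as a function of the angle, satisfies $\chi_t>0$ and $\chi_t+\chi_t''\ge j^{-2}$. So $\chi_t$ is the support function of a convex body $G(t)$ that contains the origin in its interior, and $\nabla\chi_t$ parametrizes its boundary. Let $g(t,u)\triangleq|u|\nabla\chi_t(u)$ and $g(t,0)\triangleq0$. Then $g$ is continuous, $|g|\le2$ and $g(t,U)=G(t)$.

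Compare the paths on $[s,1]$ that start at the origin and satisfy $\dot x\in U$ or $\dot x\in G(t)$. They form two convex compact sets in the uniform norm. Let $\lambda$ be a vector measure on $[s,1]$ of total variation at most $1$, and put $z(t)\triangleq\lambda((t,1])$. Then $\int\langle x,d\lambda\rangle=\int_s^1\langle\dot x(t),z(t)\rangle dt$. Hence the support functions of the two sets differ at $\lambda$ by
\[
j^{-2}\int_s^1\sin(\pi t/\tau)\psi(z(t))dt.
\]
The function $\psi(z(\cdot))$ has variation at most $j$ and vanishes at $t=1$. Also, $|\int_s^t\sin(\pi r/\tau)dr|\le\tau$. Integration by parts bounds the above expression in absolute value by $\tau/j=j^{-3}$. By the separation theorem, the Hausdorff distance between the two sets of paths is at most $j^{-3}$.

Both sets are continuous images of the compact space of relaxed controls. So a control that generates a nearest path can be selected in a Borel way. Applying this selection to each agent, we see that the bundles of motions for $f$ and for $g$ are within $j^{-3}$ of each other, for all initial data.

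\emph{The chain.} We use the lattice chain of \cite{Av} for the field $g$. Let $h\triangleq j^{-6}$ and $\cS\triangleq h\mathbb Z^2$. The rate of the jump by $\pm h\mathbf e_i$ is $h^{-1}\max\{\pm g_i(t,u),0\}$. If $\xi_t$ is the control used by an agent, then
\[
X(t)-X(s)-\int_s^tg(r,\xi_r)dr
\]
is a martingale with second moment at most $3h$. For a feedback $\zeta$, take $\xi_t=\zeta_t^{X(t)}$. This shows that every motion of the chain is within $\sqrt{3h}$ of a motion for $g$. The converse follows from the same martingale and Lemma~\ref{l:mix}. Since $j^{-3}+\sqrt{3h}\le\eps$, the chain is an $\eps$-approximation of $f$.

\emph{The lower bound.} Let $\varphi_0\triangleq0$, $\varphi_{k+1}\triangleq\varphi_k\pm\pi/j$ and $\theta_k\triangleq(\cos\varphi_k,\sin\varphi_k)$. On $[s_k,s_{k+1}]$, all agents of the chain use the control $\theta_k$. Note that $\psi(\theta_k)=(-1)^k$, which is the sign of $\sin(\pi t/\tau)$ on this interval. Hence the mean position $a(t)$ of the chain satisfies
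\[
\langle\theta_k,a(s_{k+1})-a(s_k)\rangle=\int_{s_k}^{s_{k+1}}\chi_t(\theta_k)dt=\tau+\frac{2\tau}{\pi j^2}.
\]
The mean position $b(t)$ of the follower is $1$-Lipschitz. Put $r_k\triangleq\langle\theta_k,a(s_k)-b(s_k)\rangle$. The vector $a(s_{k+1})-b(s_{k+1})$ is determined by $\varphi_0,\dots,\varphi_k$. The two candidates for $\theta_{k+1}$ have the average $\cos(\pi/j)\theta_k$. So one of them gives
\[
r_{k+1}\ge\cos(\pi/j)\Big(r_k+\frac{2\tau}{\pi j^2}\Big).
\]
Since $r_0=0$ and $n=j^2$, we obtain $r_n\ge\frac2\pi\tau(\cos(\pi/j))^{j^2}$. The last factor is positive and tends to $e^{-\pi^2/2}$ as $j\to\infty$, so it is bounded below. The Wasserstein distance at $t=1$ is at least $|a(1)-b(1)|\ge r_n$. This proves the first bound.

Finally, $\dot a\in G(t)$. Thus the Dirac measures at $a(t)$ form a flow in $\cN_{p,\eps}(\mathbf o)$ for every $p$, and the same argument proves the second bound.
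\end{proof}

\begin{proof}[Proof of \textup{(b)}]
We construct a chain whose agents move according to a stored schedule and lose one time step whenever they change it. Let $n\ge12$, $\tau=1/n$, $h\triangleq\tau^2$ and $t_i\triangleq ih$. The interval $[t_i,t_{i+1}]$ is called step $i$. A \emph{schedule} is a sequence $\omega=(\omega_i)_{0\le i<n^2}$ in $\{-1,1\}^2$.

\emph{The chain.} A state is a triple $(z,\omega,\iota)$, where $z\in h\mathbb Z^2$, $\omega$ is a schedule and $\iota\in\{0,1\}$. We identify the states with distinct points of the plane, each within $h$ of its $z$. One state with $z=0$ is placed at the origin.

During step $i$, the states with $\iota\equiv i\pmod 2$ are active, and the others do not jump. An active state jumps with the total rate $\lambda(t)\ge0$. Here $\lambda$ is continuous, vanishes at all $t_i$, and has the integral $3\log(1/h)$ over each step. A jump changes $\iota$ and performs one of the following actions:
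\begin{itemize}
\item \emph{advance}: add $h\omega_i$ to $z$ and keep $\omega$;
\item \emph{switch to $\omega'$}: keep $z$ and replace $\omega$ by the schedule $\omega'$.
\end{itemize}
There are finitely many actions. Using a partition of unity on $U$, we let the law of the action depend continuously on $u$, in such a way that each action is certain for some $u$.

\emph{The Hausdorff estimate.} An agent of the chain jumps at most once per step. Each coordinate of $z$ then changes by at most $h$. A deterministic agent that starts from the same point can repeat each displacement during the next step. It stays within $O(h)$ of the agent of the chain, which gives one half of the estimate.

Conversely, let $Y$ be a random trajectory of the system on $[s,1]$ with $Y(s)\in\cS$. Let $i_0$ be the first index with $t_{i_0}\ge s$. Choosing the signs greedily in each coordinate, we get a schedule $\omega$, measurable in $Y$, such that both coordinates of
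\[
Y(t_i)-Y(t_{i_0})-h\sum_{i_0\le l<i}\omega_l
\]
lie in $[-h,h]$ for all $i\ge i_0$. Start an agent of the chain at $Y(s)$. Let it use the action ``switch to $\omega$'' until $t_{i_0+2}$, and the action ``advance'' afterwards.

An active agent fails to jump in a complete step with probability $h^3$. So, outside an event of probability at most $h^2$, there are no failures. In that case the agent is active in step $i_0$ or $i_0+1$, and in all later steps. It therefore adopts $\omega$ and stays within $O(h)$ of $Y$. On the exceptional event the distance is bounded by an absolute constant. By Lemma~\ref{l:mix}, the chain is a $C_*h$-approximation, where $C_*$ is an absolute constant. We take the least $n\ge12$ with $C_*h\le\eps$. Then $\tau\ge c'\eps^{1/2}$ for an absolute $c'>0$.

\emph{The lower bound.} The leader is the Dirac measure at $x(t)$, where $x(0)=0$ and $\dot x=(1,\sigma_k)$ on the block $[s_k,s_{k+1}]$, with $\sigma_k=\pm1$. Each block consists of $n$ steps. The distribution $\mu(s_k)$ of the follower is determined by $\sigma_0,\dots,\sigma_{k-1}$. Choose $\sigma_k$ so that at least half of this distribution has a schedule with
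\[
\sigma_k\sum_{kn\le i<(k+1)n}\langle\omega_i,\mathbf e_2\rangle\le0.
\]
Let $z(t)$ be the first component of the state of the resulting Markov process. Put $\delta\triangleq\dd_2(m,\mu)+h$, so that $\E|z(t)-x(t)|\le\delta$ for all $t$.

Let $P_k$ be the probability that some step of block $k$ contains no advance. If all its steps are advances, the agent keeps the schedule that it had at $s_k$. Thus, with probability at least $\frac12-P_k$, the increments of the second coordinates of $z$ and $x$ over the block differ by at least $\tau$. This gives $\tau(\frac12-P_k)\le2\delta$.

On the other hand, the first coordinate of $z(1)$ is at most $h$ times the number of advances, whereas that of $x(1)$ equals $1$. Consequently,
\[
\delta\ge h\sum_{k<n}P_k\ge\tau\Big(\frac12-\frac{2\delta}\tau\Big).
\]
So $\delta\ge\tau/6$, and $\dd_2(m,\mu)\ge\tau/6-\tau^2\ge\tau/12$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
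Let $n\triangleq\lceil\eps^{-p/(p+1)}\rceil$. For $0\le k<n$, put $a_k\triangleq3k$ if $d=1$, and $a_k\triangleq(0,k\tau)$ if $d=2$. Let $m_0$ give the mass $1/n$ to each $a_k$. An agent starting from $a_k$ remains in the segment $I_k\triangleq a_k+[-1,1]\mathbf e_1$. Different segments are at least $\tau$ apart.

In the true motion, group $k$ rests until $s_k$ and then moves with the velocity $\sigma_k\mathbf e_1$, where $\sigma_k=\pm1$. In the observed flow $\nu(\cdot)$, this group rests until $s_k+\tau/2$, catches up at double speed by the time $s_{k+1}$, and is shown correctly afterwards. At any time, at most one group is misplaced, and by at most $\tau/2$. So the observation error is at most $\tau^{1+1/p}\le\eps$.

The distribution of the follower at the time $s_k+\tau/2$ is determined by $\sigma_0,\dots,\sigma_{k-1}$. Choose $\sigma_k$ so that at least half of its mass in $I_k$ satisfies $\sigma_k\langle x-a_k,\mathbf e_1\rangle\le0$. These agents lag behind group $k$ by at least $\tau/2$ and can never reduce the lag. At $t=1$, at least half of all agents are therefore at a distance at least $\tau/2$ from the support of $\nu(1)$. Hence $W_p(m(1),\nu(1))\ge\tau/4\ge\eps^{p/(p+1)}/8$.
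\end{proof}

\begin{remark}\label{r:time}
For $p=2$, continuity in time is not enough for Theorem~\ref{th:Wp} to hold with a constant independent of the dimension. Let $T=1$, $d=n$, $U=[-1,1]$, and $f=|\sin(\pi t/\tau)|\,u\,\mathbf e_{k+1}$ on $[s_k,s_{k+1}]$. Suppose that a Dirac motion from the origin, with the controls $\sigma_k=\pm1$, is observed with the delay $\tau$. The observation error is at most $\eps=\tau$.

The coordinate $k+1$ of the follower is frozen at the time $s_{k+1}$, before $\sigma_k$ is seen. The leader can thus force an error of at least $2\tau/\pi$ in each coordinate of the mean. The final distance to the true motion is then at least $\frac2\pi\eps^{1/2}$. We do not know the sharp exponent in a fixed dimension when $f$ is merely continuous in time.
\end{remark}

\end{document}
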